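# Multi-Metric Validation Under a Fixed Budget Without a Blind Holdout

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a treatment is launched only if it passes an A/B test, the effect estimate from that test is biased. The usual remedy is a blind holdout, where one part of the data decides and an untouched part estimates. This paper determines what trustworthy estimates must cost in the multi-metric framework of Zhang et al. (2025). We show that a rule can use all the data to decide and still return an estimate with *exactly* the law of a fresh A/B test. With many metrics, such a rule needs only a fraction $4/\pi^2$ of the overhead of a blind holdout. This constant is optimal and is approached as the holdout grows. Exact freshness can be kept for every reward distribution. If the estimate only needs to be unbiased with the variance of a fresh test, we find the whole budget frontier up to additive constants, and the overhead can be independent of the number of metrics. Finally, for any fixed number of equal-variance treatments and many metrics, we find the sharp minimax budget for selecting and certifying a treatment, and show that unbiased inference adds nothing to its leading term.

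## 1 Introduction

An online experiment has two jobs. It decides whether a new treatment should replace the control, and it reports how much the treatment changes each metric. Zhang et al. (2025) organize these jobs in two phases. Adaptive exploration picks a candidate. A validation A/B test then checks that the candidate beats the control on all $M$ metrics and estimates its average treatment effect (ATE).

This protects the estimate from exploration, but not from the launch decision. The estimates that get used belong to treatments that passed, and those are too large on average (Lee and Shen, 2018). The standard repair is to split the data once more and keep a holdout that the launch decision never sees.

**Experimentation Framework.** Validation has a budget of $b$ treatment–control pairs. It may launch a treatment that fails to improve some metric with probability at most $\alpha$. It must launch a treatment that improves every metric by $\Delta$ with probability at least $1-\beta$. Given a launch, its report must be as good as that of an independent A/B test with $n$ pairs. We ask how small the *overhead* $t=b-n$ can be.

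**Challenges.** The report must be trustworthy at every effect size, including those at which a launch is a rare accident. With many metrics, the decision alone needs about $2\log(M/\beta)/\Delta^2$ pairs, and it seems that these pairs must be lost to estimation. A lower bound must cover all randomized rules, including those that couple the metrics.

**Related Work.** Data carving and randomized selection (Fithian et al., 2014; Tian and Taylor, 2018) recover information that a given selection rule leaves unused. For a one-sided test with carving or Gaussian randomization, the worst-case interval length is still that of the blind split (Kivaranovic and Leeb, 2020). We optimize the selection rule itself, and this improves the worst case.

**Contributions.**

- We characterize all launch probabilities that are compatible with an exactly fresh report (Proposition 1). They include more than blind holdouts, because no report is needed when nothing is launched.
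- We prove that the optimal overhead of an exactly fresh report is $4/\pi^2\approx0.405$ times that of a blind holdout as $M/\beta\to\infty$. A constant-factor saving exists at every holdout fraction (Theorem 1). The rule can be run so that it releases actual records that are exactly i.i.d. given launch, whatever their distribution (Theorem 3).
- For unbiased reports, we show that the frontier is
$$\sqrt{2\log(1/\alpha)/t}+\sqrt{2\log(M/\beta)/b}\approx\Delta,$$
with nonasymptotic bounds in both directions (Theorem 2).
- With $A$ treatments of equal variance, we show that $(1+\sqrt A)^2\log M/\Delta^2$ pulls are asymptotically necessary for any adaptive experiment to certify a treatment. They also suffice to certify it and estimate its effect without bias (Theorem 4).

## 2 Related Works

**Sample Splitting.** Splitting goes back at least to Cox (1975). Rasines and Young (2023) and Leiner et al. (2021) split Gaussian data by adding noise, and Neufeld et al. (2026) review the area. Soumalias et al. (2026) use separate launch and evaluation samples in online experiments. In these methods the randomness that makes the split is independent of the data, whereas ours depends on all of it. Shah and Li (2026) prove that a holdout is rate-optimal for a different task, the unconditionally unbiased evaluation of a selection policy.

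**Inference After Selection.** Cohen and Sackrowitz (1989) construct conditionally unbiased estimators for two-stage designs. Fithian et al. (2014) show that the second-stage test of a data split is typically inadmissible and introduce leftover Fisher information. Tian and Taylor (2018) study Gaussian and heavier-tailed randomization, with unbiased estimates based on the gradient of the log selection probability. Our second algorithm uses an estimator of this form. Its interval bound is the analogue of the theorem of Kivaranovic and Leeb (2020) for a different selection rule. To our knowledge, neither the optimal frontier nor the suboptimality of splitting for exactly fresh reports was known.

**Techniques.** Requiring every metric to pass is the intersection–union test of Berger (1982). Lemma 3 is a standard truncated second-moment argument (Ingster and Suslina, 2003). Lemma 4 is the known sub-Gaussianity of a smooth score (see Altschuler and Chewi, 2024). Theorem 1 uses an outer function (Koosis, 1988). Its lower bound combines analytic continuation with duality, in the spirit of Polyanskiy et al. (2017).

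## 3 Preliminaries

We write $[x]_+=\max\{x,0\}$ and use $\Phi$ for the standard normal distribution function. The centered normal density with covariance $vI$ is $\varphi_v$, and $\varphi=\varphi_1$. Logarithms are natural.

**Multi-Metric Bandit.** We use the multi-metric multi-armed bandit (M3AB) model of Zhang et al. (2025). Arm $0$ is the control and arms $1,\dots,A$ are treatments. A pull of arm $a$ returns $M$ independent normal rewards with unknown means $\mu_{a,i}$ and known variances $\sigma_{a,i}^2$. The standardized ATE is
$$\theta_{a,i}=\frac{\mu_{a,i}-\mu_{0,i}}{(\sigma_{a,i}^2+\sigma_{0,i}^2)^{1/2}}.$$

**Validation (A/B).** Until Section 6.2, exploration has already fixed a candidate, and we drop the index $a$. Pulling the candidate and the control $b$ times each gives the standardized difference of means $X\sim\mathcal N(\theta,I/b)$. We allow real sample sizes in this Gaussian model.

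A *rule* uses $X$ and independent randomness to decide whether to launch. If it launches, it produces a report $Z\in\mathbb R^M$. Let $p(\theta)$ be the launch probability. The rule is *valid* if
$$p(\theta)\le\alpha\ \text{ when }\min_i\theta_i\le0,\qquad p(\theta)\ge1-\beta\ \text{ when }\min_i\theta_i\ge\Delta .$$
Throughout, $0<\alpha<1/8$, $0<\beta\le1/4$, and
$$u_\alpha=\sqrt{2\log(1/\alpha)},\qquad u_\beta=\sqrt{2\log(M/\beta)},\qquad c_0=\sqrt{2\log8}<2.04.$$

Our lower bounds also cover rules that use the raw data, because $X$ is sufficient on the submodel $\mu_{a,i}/\sigma_{a,i}^2=-\mu_{0,i}/\sigma_{0,i}^2$. If the two arms have equal variances, a control pull in this submodel is a treatment pull with its sign reversed. The bounds then cover adaptive allocation of the $2b$ pulls as well.

**Reports.** Fix $0<n<b$, and put $t=b-n$, $\rho=t/b$ and $\kappa=1/t-1/b$. We consider three requirements, each implying the next.

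- *Blind:* the decision uses $t$ pairs, and $Z$ is the estimate from the other $n$.
- *Fresh:* for every $\theta$, the law of $Z$ given launch is exactly $\mathcal N(\theta,I/n)$.
- *Unbiased:* for every $\theta$, given launch, $\mathbb EZ=\theta$ and $\operatorname{Var}Z_i\le1/n$ for all $i$.

For a valid blind rule to exist,
$$\Delta\sqrt t\ge u_\alpha+u_\beta\ \text{ is sufficient,}\qquad \Delta\sqrt t\ge u_\alpha+u_\beta-2c_0\ \text{ is necessary.}\tag{1}$$
This is the familiar sample-size formula, which we verify in Appendix C. For fixed $\alpha$ and $M/\beta\to\infty$, the blind overhead is therefore $(1+o(1))u_\beta^2/\Delta^2$.

## 4 Characterization of the Launch Probability

We first translate each requirement on the report into a constraint on $p$.

**Proposition 1.** *Suppose $p$ is not identically zero.*

*(a) If the report is unbiased, then $\sqrt{2\log(1/p)}$ is $\sqrt t$-Lipschitz in each coordinate.*

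*(b) A rule with a fresh report and launch probability $p$ exists if and only if there is a positive measure $\nu$ on $\mathbb R^M$ with*
$$p=\nu*\varphi_{1/t}\qquad\text{and}\qquad \nu*\varphi_\kappa\le1.\tag{2}$$

*(c) Blind rules correspond exactly to measures $\nu$ with a density bounded by $1$. This is forced if a fresh report is also required given no launch.*

**Why Blindness Is Wasteful.** A blind rule needs $\nu\le1$, while a fresh report only needs this after smoothing. Thus $\nu$ may place extra mass at the edge of the acceptance region, which makes the launch probability rise faster.

Table 1 shows the effect at textbook error rates. Its entries are evaluations of the Gaussian sums in (2).

| Rule | $n/t$ | $\nu$ | $\sup\nu*\varphi_\kappa$ | $p(0)$ | $t\Delta^2$ |
|---|---|---|---|---|---|
| Blind | any | $\mathbf 1\{u\ge1.96\}\,du$ | 1 | 0.0250 | 7.85 |
| Fresh | 1 | $1.46\sum_{k\ge0}\delta_{2.52+1.5k}$ | 0.998 | 0.0245 | 6.76 |
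| Fresh | 9 | $2.09\sum_{k\ge0}\delta_{2.65+2.2k}$ | 0.998 | 0.0249 | 5.11 |

*Table 1: Valid rules for $M=1$, $\alpha=0.025$ and $\beta=0.2$, in units where $t=1$.*

## 5 Two Validation Algorithms for M3AB

**Algorithm 1: Weighted Split.** The input is a positive measure $\nu$ with $\nu*\varphi_\kappa\le1$.

1. Observe $X$ and launch with probability $(\nu*\varphi_\kappa)(X)$.
2. On launch, draw $U$ from the law proportional to $\varphi_\kappa(u-X)\,\nu(du)$.
3. Report $Z=(bX-tU)/n$.

**Choosing the Split.** In a uniformly random split, the mean $U$ of the decision sample has law $\mathcal N(X,\kappa I)$ given $X$. Algorithm 1 considers all splits and weights each by a function of its decision sample only. The weight never involves the complementary sample, which therefore keeps its original law.

**Algorithm 2: Ramp Validation.** Set $c=\Delta-u_\beta/\sqrt b$ and $\tau=bt/n$.

1. Observe $X$ and launch with probability $\exp\big(-\frac\tau2\sum_i[c-X_i]_+^2\big)$.
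2. On launch, report $Z_i=X_i-\frac tn[c-X_i]_+$ for each metric.

**Shape of the Ramp.** Proposition 1(a) says that the launch probability can fall no faster than a Gaussian curve. Algorithm 2 uses this shape below the threshold and is flat above it. A treatment that clears every threshold is launched surely and keeps its raw estimate. Randomization is therefore not paid for $M$ times.

## 6 Theoretical Results

For $w>0$ and $0<\rho<1$, define
$$g(w)=\frac2\pi\int_0^wy\arctan\frac1y\,dy,\qquad 
\Psi(\rho)=\inf_{w>0}\frac{(1-\rho)(1+2g(w))+\rho w^2}{2w\sqrt{1-\rho}}.$$

**Theorem 1 (Fresh reports).** *Fix $\alpha$ and let $M/\beta\to\infty$.*

*(a) Uniformly in $n$ and $\Delta$, every valid rule with a fresh report has*
$$t\ge\Big(\frac4{\pi^2}-o(1)\Big)\frac{2\log(M/\beta)}{\Delta^2}.$$

*(b) For each fixed $\rho\in(0,1)$, there is a bounded Lipschitz density $\nu$ for which Algorithm 1 is valid, has a fresh report, and has $t/b=\rho$ and*
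$$t\le\big(\Psi(\rho)^2+o(1)\big)\frac{2\log(M/\beta)}{\Delta^2}.$$
*Moreover, $\Psi(\rho)<1$ for all $\rho$, and $\Psi(\rho)\to2/\pi$ as $\rho\to0$.*

For example, $\Psi(1/2)^2<0.85$ and $\Psi(1/10)^2<0.58$. The theorem includes a single metric with $\beta\to0$.

**Proof Roadmap.** The proof is in Appendix B. By Proposition 1(b), $p$ is an entire function with Gaussian growth in the imaginary direction. Such a function cannot stay very close to $1$ on a half-line and then drop quickly. The maximum principle gives the least possible length of the drop, which produces the constant $2/\pi$. Duality turns this statement into two product priors that no fresh rule can separate. For the upper bound, the same function $g$ generates a step with this drop length. Squaring the step enforces the constraints in (2).

**Theorem 2 (Unbiased reports).** *If*
$$\frac{u_\alpha}{\sqrt t}+\frac{u_\beta}{\sqrt b}\le\Delta,$$
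*then Algorithm 2 is valid and has an unbiased report. For all $\theta,\lambda\in\mathbb R^M$,*
$$\mathbb E_\theta\big[e^{\lambda\cdot(Z-\theta)}\mid\text{launch}\big]\le e^{|\lambda|^2/(2n)}.\tag{3}$$
*For every $y>0$, each $\theta_i$ also has a confidence interval with conditional coverage exactly $2\Phi(y)-1$ and length at most $2y/\sqrt n$.*

*Conversely, every valid rule with an unbiased report satisfies*
$$\frac{u_\alpha-c_0}{\sqrt t}+\frac{u_\beta-c_0}{\sqrt b}\le\Delta .$$

**Comparison to the Blind Holdout.** In (1), both kinds of error are paid for from the overhead $t$. In Theorem 2, only false launches are. The power requirement, including all dependence on $M$, is paid for from the whole sample. Once $b\ge4u_\beta^2/\Delta^2$, an overhead of $4u_\alpha^2/\Delta^2$ suffices.

Now take $n=u_\beta^2/\Delta^2$, with $\alpha$ fixed and $M/\beta\to\infty$. A blind rule needs $b\sim2n$, while Algorithm 2 needs only $b\sim n$. No larger ratio is possible, since any rule becomes blind after adding $n<b$ new pairs.

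### 6.1 Beyond Gaussian Rewards

Freshness does not require a Gaussian model. In the next theorem, a record is the standardized difference from one pair. The function $\nu$ is written in units where $t=1$, so the theorem applies to the densities from Theorem 1(b).

**Theorem 3 (Distribution-free freshness).** *Let $\nu\ge0$ be bounded and uniformly continuous on $\mathbb R^M$, with $\nu*\varphi_{1-\rho}\le1$. Let $k/N\to\rho\in(0,1)$. There is a procedure that observes $N$ i.i.d. records and, on launch, releases $N-k$ of them, with the following properties.*

*(a) For every $N$ and every law $P$ under which launch has positive probability, the released records are exactly i.i.d. from $P$ given launch.*

*(b) Suppose each record is distributed as $\theta/\sqrt k+\epsilon$, where $\epsilon$ has a fixed law with mean zero, covariance $I$ and finite fifth moments. Then the launch probability tends to $(\nu*\varphi)(\theta)$.*

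Any later analysis of the released records therefore keeps all of its finite-sample guarantees, although those records took part in the decision.

### 6.2 Many Treatments

We now charge for exploration too. An *experiment* allocates at most $B$ pulls adaptively among all $A+1$ arms and launches at most one treatment. It is valid if both of the following hold.

- It launches a treatment with $\min_i\theta_{a,i}\le0$ with probability at most $\alpha$.
- If some treatment has $\min_i\theta_{a,i}\ge\Delta$, it launches nothing with probability at most $\beta$.

**Theorem 4 (The whole experiment).** *Let all variances equal $1$. Fix $A,\alpha,\beta,\Delta$ with $\alpha+A\beta<1$, and let $M\to\infty$. Put*
$$B^*=\frac{(1+\sqrt A)^2\log M}{\Delta^2},\qquad n=\frac{2\log M}{\Delta^2}.$$
*Every valid experiment has $B\ge(1-o(1))B^*$, even if it reports nothing. There is a valid single-phase experiment with $B=(1+o(1))B^*$ whose report, given that any particular treatment $a$ is launched, satisfies (3) with $\theta=\theta_a$.*

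Here $n$ is asymptotically the size of the A/B test needed to validate one candidate. An estimate of that precision thus comes at no leading-order cost. The optimal allocation is the square-root rule of Dunnett (1955), which is also the first-stage allocation of Zhang et al. (2025) at equal variances. This is a worst-case statement, and adaptivity can still help on easier instances.

## 7 Conclusion

A blind holdout is not the cheapest way to get a trustworthy estimate for a launched treatment. With many metrics, its overhead can be cut to the optimal fraction $4/\pi^2$ without changing the law of the report. The fraction can be cut to zero while keeping unbiasedness, variance and interval length.

Our rules are randomized, and their optimality is minimax and for independent metrics. For fresh reports, we have not determined the optimal constant at a fixed $\rho$, which lies between $4/\pi^2$ and $\Psi(\rho)^2$. The case where $\log(1/\alpha)$ is comparable to $\log(M/\beta)$ is also open for fresh reports.

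## A Proof of Proposition 1

Let $q(x)$ be the launch probability given $X=x$. Then $p=q*\varphi_{1/b}$ is smooth and positive.

**Part (a).** Given launch, $X$ has density $q(x)\varphi_{1/b}(x-\theta)/p(\theta)$. This is an exponential family whose Fisher information for $\theta_i$ is $b+\partial_i^2\log p$. The Cramér–Rao inequality gives $b+\partial_i^2\log p\ge n$.

Hence $V=-\log p$, as a function of $\theta_i$, satisfies $V\ge0$ and $V''\le t$. Taylor's inequality with step $-V'/t$ gives $0\le V-(V')^2/(2t)$. Therefore $\sqrt{2V}$ is $\sqrt t$-Lipschitz.

**Part (b), sufficiency.** For fixed $u$ and $x=(tu+nz)/b$, factoring the law of a blind split in two ways gives
$$\varphi_{1/b}(x-\theta)\,\varphi_\kappa(u-x)\,dx=\varphi_{1/t}(u-\theta)\,\varphi_{1/n}(z-\theta)\,dz .$$
Integrate against $\nu(du)$. For Algorithm 1, this yields
$$\mathbb P_\theta(\text{launch},\,Z\in dz)=(\nu*\varphi_{1/t})(\theta)\,\varphi_{1/n}(z-\theta)\,dz .$$

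**Part (b), necessity.** Disintegrate the law of $(X,Z)$ under $\theta=0$, restricted to launch, as $Q_z(dx)\varphi_{1/n}(z)\,dz$. The likelihood ratio of $\theta$ to $0$ is $e^{b\theta\cdot x-b|\theta|^2/2}$. So freshness says that, for each $\theta$ and almost every $z$,
$$p(\theta)e^{t|\theta|^2/2}=\int e^{\theta\cdot(bx-nz)}Q_z(dx).$$
Fix one $z$ for which this holds at all rational $\theta$. A Laplace transform that is finite on a dense set is finite and continuous everywhere, so the identity holds for all $\theta$. Substituting $u=(bx-nz)/t$ and completing the square gives $p=\nu*\varphi_{1/t}$ with $\nu\ge0$.

Uniqueness of Laplace transforms now gives $\nu*\varphi_\kappa=q\le1$ almost everywhere. By continuity, $\nu*\varphi_\kappa\le1$ everywhere.

**Part (c).** The mean of $t$ pairs is sufficient for those pairs. Blind launch probabilities are therefore exactly the functions $f*\varphi_{1/t}$ with $0\le f\le1$. If a fresh report is also given on no launch, part (b) gives $1-p=\nu'*\varphi_{1/t}$ with $\nu'\ge0$. By uniqueness, $\nu+\nu'$ is Lebesgue measure. ∎

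## B Proof of Theorem 1

### B.1 The function $g$

On $\mathbb H=\{\operatorname{Re}w>0\}$, let $\chi(w)=\pi/2-\arctan w$, with the principal branch. Then $g$ extends analytically to $\mathbb H$, and
$$g(w)=\frac{(1+w^2)\chi(w)+w}{\pi}-\frac12,\qquad g'(w)=\frac2\pi w\chi(w),$$
$$\Lambda(w):=g(w)-wg'(w)=\frac{(1-w^2)\chi(w)+w}{\pi}-\frac12 .$$
The boundary values of $\chi$ are $\chi(iv)=\pi/2-i\operatorname{artanh}v$ for $|v|<1$, and $\chi(iv)=-i\operatorname{artanh}(1/v)$ for $|v|>1$. Substitution gives the following.

| | $\operatorname{Re}g(iv)$ | $\operatorname{Re}\Lambda(iv)$ | $g'(iv)$ |
|---|---|---|---|
| $\lvert v\rvert<1$ | $-v^2/2$ | $v^2/2$ | imaginary part $v$ |
| $\lvert v\rvert>1$ | $-1/2$ | $-1/2$ | real and at least $2/\pi$ |

The real part of $\chi$ is bounded, and its imaginary part has only logarithmic singularities at $\pm i$. At infinity, $\chi(w)=1/w+O(|w|^{-3})$. It follows that $g$ is continuous on $\overline{\mathbb H}$, and that $g(w)-2w/\pi$, $\operatorname{Im}g'$ and $\operatorname{Re}\Lambda$ are bounded on $\mathbb H$. Also, $g(w)=O(|w|^2)$ near zero.

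For real $w>0$, the derivative $g'$ is strictly increasing and $0<g'(w)<w$. Hence $g(w)<w^2/2$ and $\Lambda(w)<0$.

The bounded harmonic function $\operatorname{Re}(g(w)-2w/\pi)$ is the Poisson integral of $-\min\{v^2,1\}/2$. Both this boundary function and the Poisson kernel are even and nonincreasing in $|v|$. Therefore
$$\operatorname{Re}g(w+iv)\le g(w)\qquad(w>0,\ v\in\mathbb R).\tag{4}$$

These facts give the claims about $\Psi$. Taking $w=\sqrt{1-\rho}$ and using $g(w)<w^2/2$ shows that $\Psi(\rho)<1$. The Poisson representation gives $2w/\pi\le g(w)+1/2\le2w/\pi+1/2$. Thus $\Psi(\rho)\ge(2/\pi)\sqrt{1-\rho}$, and letting $\rho\to0$ and then $w\to\infty$ gives the limit $2/\pi$.

### B.2 Lower bound

**Lemma 1.** *Let $h>0$, $|\eta|\le1$ and $r=\eta*\varphi$ on $\mathbb R$. If $|r|\le e^{-h^2/2}$ on $[2h/\pi,\infty)$, then $|r(hg'(w))|\le e^{h^2\Lambda(w)}$ for all $w>0$.*

*Proof.* The function $r$ is entire, and $|r(x+iy)|\le e^{y^2/2}$. Hence
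$$F(w)=r(hg'(w))\,e^{-h^2\Lambda(w)}$$
is analytic and bounded on $\mathbb H$. It is continuous up to the imaginary axis, except possibly at $\pm i$.

For $|v|<1$, the table and the growth bound give $|F(iv)|\le1$. For $|v|>1$, the table and the hypothesis give the same bound. The maximum principle for bounded analytic functions allows finitely many exceptional boundary points, so $|F|\le1$ on $\mathbb H$. ∎

Consider a valid rule with a fresh report, and fix $\gamma,w>0$. Rescale $\theta$ so that $p=\nu*\varphi_{1+\gamma}$. The margin becomes $d=\Delta\sqrt{(1+\gamma)t}$. Put
$$h=u_\beta,\qquad c=d-\frac{2h}\pi+hg'(w),\qquad\varepsilon=e^{h^2\Lambda(w)}.$$
Then $e^{h^2/2}=M/\beta$ and $\varepsilon\to0$. We suppose $c\le0$ and derive a contradiction for large $h$.

**Step 1: An extrapolating measure.** Let $C_0$ denote continuous functions that vanish at infinity. By Lemma 1 and translation, every $\eta\in C_0(\mathbb R)$ satisfies
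$$|(\eta*\varphi)(c)|\le\varepsilon\max\Big\{\|\eta\|_\infty,\ \frac M\beta\sup_{x\ge d}|(\eta*\varphi)(x)|\Big\}.$$
Apply the Hahn–Banach and Riesz representation theorems in $C_0(\mathbb R)\oplus C_0([d,\infty))$. They give signed measures $m_1$ on $\mathbb R$ and $m$ on $[d,\infty)$ such that
$$(\eta*\varphi)(c)=\int\eta\,dm_1+\int\eta*\varphi\,dm,\qquad\|m_1\|\le\varepsilon,\quad\|m\|\le\varepsilon M/\beta,$$
where $\|\cdot\|$ is total variation. Dominated convergence extends the identity to bounded continuous $\eta$.

Taking $\eta=1$ shows that $|1-m(\mathbb R)|\le\varepsilon$. Add the missing mass at $d$. The new $m$ has mass $1$ and $\|m\|\le2\varepsilon M/\beta$, and it satisfies
$$\Big|(\eta*\varphi)(c)-\int\eta*\varphi\,dm\Big|\le2\varepsilon\|\eta\|_\infty .$$

Let $f$ be $p$ as a function of one coordinate, with the others fixed. Then $f=\nu_1*\varphi_{1+\gamma}\le1$ for some $\nu_1\ge0$. With $K=\sqrt{1+1/\gamma}$, we have $\varphi_\gamma\le K\varphi_{1+\gamma}$. So $\eta=\nu_1*\varphi_\gamma$ is continuous and bounded by $K$, and
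$$\Big|f(c)-\int f\,dm\Big|\le2K\varepsilon.\tag{5}$$

**Step 2: Two product priors.** Put $\lambda=2\beta/M\le1/2$ and $\pi_0=|m|/\|m\|$. Define
$$\pi_1=(1-\lambda)\pi_0+\lambda m,\qquad\pi_2=(1-\lambda)\pi_0+\lambda\delta_c .$$
For large $h$ we have $\lambda\|m\|\le4\varepsilon\le1-\lambda$. Hence $\pi_1$ is a probability measure on $[d,\infty)$, and validity gives $\int p\,d\pi_1^{\otimes M}\ge1-\beta$.

Under $\pi_2^{\otimes M}$, some coordinate equals $c\le0$ with probability at least $1-e^{-2\beta}\ge3\beta/2$. Since $\alpha<1/8$,
$$\int p\,d\pi_2^{\otimes M}\le1-\frac78\cdot\frac{3\beta}2=1-\frac{21\beta}{16}.$$

Now change the prior one coordinate at a time. By (5), the two integrals differ by at most $M\lambda\cdot2K\varepsilon=4K\varepsilon\beta$. This is a contradiction once $4K\varepsilon<5/16$.

Thus $c>0$ whenever $h$ exceeds a threshold that depends only on $\gamma$ and $w$. Since $g'(w)<w$, we get
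$$\Delta\sqrt{(1+\gamma)t}>(2/\pi-w)\,u_\beta .$$
Letting $\gamma,w\to0$ proves part (a).

### B.3 Upper bound

**Lemma 2.** *For every $\varepsilon\in(0,1)$ there is an $x_0$ with the following property. For each $h\ge1$ there is a Lipschitz function $\eta:\mathbb R\to[-1,1]$ with $\eta\ge1-\varepsilon$ on $(-\infty,-x_0]$, such that $r=\eta*\varphi$ satisfies*
$$|r(x)|\le e^{-hwx+h^2g(w)}+e^{-h^2/2}\qquad(x\in\mathbb R,\ w\ge1/h).$$

*Proof.* For $\ell\ge1$, let $\Omega$ be the distribution function of a gamma variable with shape $4$ and scale $\ell$. The Laplace transform of its density is $W(s)=(1+\ell s)^{-4}$. Define the real function
$$S(x)=\frac1{2\pi i}\int_{\operatorname{Re}s=hw}e^{sx+h^2g(s/h)}\,W(s)\,\frac{ds}s .$$
By Cauchy's theorem, it does not depend on $w>0$. If $hw\ge1$, then $|W(s)/s|\le(1+(\operatorname{Im}s)^2)^{-2}$ on the contour. So (4) gives
$$|S(x)|\le e^{hwx+h^2g(w)}.\tag{6}$$

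By Laplace inversion, $\Omega*\varphi$ is the same integral with $h^2g(s/h)$ replaced by $s^2/2$. The difference of the two integrands is continuous up to the imaginary axis, including at zero. Moving the contour there gives
$$S(x)-(\Omega*\varphi)(x)=\frac1{2\pi}\int e^{i\xi x}\Big[e^{-\xi^2/2}Q(\xi)+e^{h^2g(i\xi/h)}\mathbf 1_{|\xi|>h}\Big]\frac{W(i\xi)}{i\xi}\,d\xi,\tag{7}$$
where
$$Q(\xi)=e^{h^2g(i\xi/h)+\xi^2/2}\,\mathbf 1_{|\xi|\le h}-1 .$$

For $|\xi|\le h$, the exponent in $Q$ is purely imaginary and has modulus at most $C\xi^2$, for an absolute constant $C\ge1$. Hence $|Q(\xi)|\le\min\{2,C\xi^2\}$ for all $\xi$. It follows that
$$E(x)=\frac1{2\pi}\int e^{i\xi x}Q(\xi)\frac{W(i\xi)}{i\xi}\,d\xi$$
is real and Lipschitz, with $|E|\le C/\ell^2$ uniformly in $h$.

The first term of (7) contributes $E*\varphi$. The second contributes at most $e^{-h^2/2}$ in absolute value, by the table in B.1. Thus $|(\Omega+E)*\varphi-S|\le e^{-h^2/2}$.

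Choose $\ell$ with $C/\ell^2\le\varepsilon/3$, and then $x_0$ with $\Omega(x_0)\ge1-\varepsilon/3$. By (6), the function $\eta(x)=(\Omega+E)(-x)/(1+\varepsilon/3)$ has all the required properties. ∎

Rescale so that $\kappa=1/2$. Then $1/t=1/(2(1-\rho))$ and $v:=1/b=\rho/(2(1-\rho))$. Apply Lemma 2 with $\varepsilon=\alpha/4$ and $h^2=\log(4M/\beta)$. Define
$$\nu_0(u)=1-\mathbb E[\eta(u+\zeta)\eta(u-\zeta)],\qquad\zeta\sim\mathcal N(0,1/2).$$
This function is Lipschitz and takes values in $[0,2]$. If $\zeta'$ is an independent copy of $\zeta$, then $\zeta'+\zeta$ and $\zeta'-\zeta$ are independent standard normals. Therefore, with $G\sim\mathcal N(0,1)$,
$$\nu_0*\varphi_\kappa=1-r^2\le1,\qquad p_0(x):=(\nu_0*\varphi_{1/t})(x)=1-\mathbb E\,r(x+\sqrt vG)^2 .$$

**Level.** There is an $x_1$, depending only on $\alpha$ and $\rho$, such that $\mathbb E\,r(x+\sqrt vG)\ge1-\alpha/2$ for $x\le-x_1$. By Jensen's inequality, $p_0(x)\le\alpha$ for these $x$.

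**Power.** Fix $w>0$. For $h\ge1/w$, Lemma 2 gives
$$1-p_0(x)\le2e^{-2hwx+2h^2(g(w)+vw^2)}+2e^{-h^2}.$$
This is at most $4e^{-h^2}=\beta/M$ when $x\ge x_2:=h\big(\tfrac12+g(w)+vw^2\big)/w$.

Take $\nu(u)=\prod_i\nu_0(u_i-x_1)$. Then $\nu*\varphi_\kappa\le1$ and $p(\theta)=\prod_ip_0(\theta_i-x_1)$. Algorithm 1 therefore has a fresh report and is valid with margin $x_1+x_2$. The scale-free quantity $\Delta\sqrt t$ equals
$$(x_1+x_2)\sqrt{2(1-\rho)}=\sqrt2\,h\,\frac{(1-\rho)(1+2g(w))+\rho w^2}{2w\sqrt{1-\rho}}+O(1).$$
Since $\sqrt2\,h\sim u_\beta$, optimizing over $w$ proves part (b). ∎

## C Proof of Theorem 2

**Lemma 3.** *Let $G\sim\mathcal N(0,I_M)$, and let $q:\mathbb R^M\to[0,1]$ satisfy $\mathbb Eq(G)\ge1-\beta$. For $u,\gamma\ge0$ and either choice of sign,*
$$\frac1M\sum_j\mathbb E\,q(G\pm ue_j)\ge(1-\beta)\Phi(\gamma)-\Big(\frac{\beta\,\Phi(\gamma)\,e^{u^2/2+u\gamma}}M\Big)^{1/2}.$$

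*Proof.* By symmetry, take the plus sign. Let
$$R=\frac1M\sum_je^{uG_j-u^2/2}\mathbf 1\{G_j\le u+\gamma\}.$$
The summands are independent, have mean $\Phi(\gamma)$, and are at most $e^{u^2/2+u\gamma}$. So $\operatorname{Var}R\le\Phi(\gamma)e^{u^2/2+u\gamma}/M$. The left side of the claim is at least
$$\mathbb E[qR]=\Phi(\gamma)\,\mathbb Eq-\mathbb E[(1-q)(R-\mathbb ER)].$$
Apply Cauchy–Schwarz with $\mathbb E(1-q)^2\le\beta$. ∎

**Lemma 4.** *Let $X\sim\mathcal N(\theta,\Sigma)$ with $\Sigma$ positive definite. Suppose an event $\mathcal L$ has probability $e^{-V(X)}$ given $X$, where $\nabla V$ is $\tau$-Lipschitz. Then $Z=X+\Sigma\nabla V(X)$ satisfies*
$$\mathbb E\big[e^{\lambda\cdot(Z-\theta)}\mid\mathcal L\big]\le\exp\big(\tfrac12\lambda^\top(\Sigma+\tau\Sigma^2)\lambda\big).$$

*Proof.* Write the conditional density of $X$ as $e^{-J}$, so that $Z-\theta=\Sigma\nabla J(X)$. For every $y$,
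$$J(x-y)\le J(x)-y\cdot\nabla J(x)+\tfrac12y^\top(\Sigma^{-1}+\tau I)y .$$
Insert this in $\int e^{-J(x-y)}dx=1$ and take $y=\Sigma\lambda$. ∎

**Validity.** If $\min_i\theta_i\ge\Delta$, then all $X_i\ge c$ with probability at least $1-M\Phi(-u_\beta)\ge1-\beta$. In that case Algorithm 2 launches surely.

Suppose instead that $\theta_i\le0$. For $y\ge0$, we have $\frac\tau2[c-x]_+^2\ge y(c-x)-y^2/(2\tau)$. Since $1/b+1/\tau=1/t$, this gives $p(\theta)\le e^{-yc+y^2/(2t)}$. By hypothesis, $c\ge u_\alpha/\sqrt t$. Taking $y=tc$ gives $p(\theta)\le\alpha$.

**Report.** Apply Lemma 4 with $\Sigma=I/b$ and $V(x)=\frac\tau2\sum_i[c-x_i]_+^2$. Since $1/b+\tau/b^2=1/n$, this gives (3). Expanding (3) at $\lambda=0$ gives unbiasedness and the variance bound.

**Intervals.** Given launch, $X_i$ has a density $f=e^{-J}$ that depends only on $\theta_i$. The derivative $J'$ is $\omega^2$-Lipschitz, where $\omega^2=b+\tau=b^2/n$. Let $F$ be the distribution function, and put $z=\Phi^{-1}(F(x))$.

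We first prove $f(x)\le\omega\varphi(z)$, a one-dimensional form of the contraction theorem of Caffarelli (2000). With $a=J'(x)/\omega$, Taylor's inequality gives $f(x+y)\ge f(x)\varphi(a+\omega y)/\varphi(a)$. Integrating over $y<0$ and over $y>0$ gives
$$\Phi(z)\ge\frac{f(x)}\omega\frac{\Phi(a)}{\varphi(a)},\qquad\Phi(-z)\ge\frac{f(x)}\omega\frac{\Phi(-a)}{\varphi(a)}.$$
The ratio $\Phi/\varphi$ is increasing. The claim follows from the first inequality if $a\ge z$, and from the second otherwise.

Hence $T=F^{-1}\circ\Phi$ has derivative at least $1/\omega$. Two nondecreasing functions of $G\sim\mathcal N(0,1)$ have nonnegative covariance, so
$$-\partial_{\theta_i}F(x)=b\operatorname{Cov}(\mathbf 1\{G>z\},T(G))\ge\frac b\omega\operatorname{Cov}(\mathbf 1\{G>z\},G)=\sqrt n\,\varphi(z).$$
The pivot $\Phi^{-1}(F(X_i))$ is standard normal given launch, and it decreases in $\theta_i$ at rate at least $\sqrt n$. The values of $\theta_i$ for which it lies in $[-y,y]$ form the required interval.

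**Converse.** Put $u=[u_\beta-c_0]_+$. We claim that $p(\Delta\mathbf 1-ue_j/\sqrt b)\ge1/8$ for some $j$. This is clear if $u=0$. Otherwise $e^{u^2/2}\le M/(8\beta)$, and Lemma 3 with $\gamma=0$ bounds the average over $j$ from below by $3/8-1/4$.

Since $\alpha<1/8$, the $j$th coordinate $\Delta-u/\sqrt b$ must be positive. Moving it to zero brings $p$ down to at most $\alpha$. Proposition 1(a) then gives
$$u_\alpha\le c_0+\sqrt t\,\big(\Delta-u/\sqrt b\big),$$
which implies the converse. ∎

**Verification of (1).** A blind decision uses only $t$ pairs, so Lemma 3 applies with $t$ in place of $b$. The last argument then gives the necessary condition. For sufficiency, launch when all $M$ means of the decision sample exceed $u_\alpha/\sqrt t$.

## D Proof of Theorem 3

For the decision only, clip each coordinate of each record to $[-N^{1/5},N^{1/5}]$. For a set $S$ of indices, let $\bar Y_S$ and $\hat\Sigma_S$ be the empirical mean and covariance of its clipped records. For $|S|=k$, define
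$$H_S=\nu(\sqrt k\,\bar Y_S)\,\mathbf 1\{\|\hat\Sigma_S-I\|\le N^{-1/4}\},\qquad\bar H=\binom Nk^{-1}\sum_{|S|=k}H_S .$$
Let $C_N$ be the larger of $1$ and the supremum of $\bar H$ over all datasets. It is a finite deterministic constant.

Choose each $S$ with probability $H_S/\big(C_N\binom Nk\big)$. If $S$ is chosen, launch and release the unclipped records outside $S$, in their original order. With the remaining probability, do not launch.

**Part (a).** For fixed $S$, the records outside $S$ are independent of $H_S$. So for every measurable set $E$,
$$\mathbb P(\text{launch, released records}\in E)=\frac{\mathbb EH_{\{1,\dots,k\}}}{C_N}\,P^{\otimes(N-k)}(E).$$

**Part (b).** We first show that $C_N\to1$. Take any sequence of datasets, and let $\bar Y$ and $\hat\Sigma$ be their full clipped means and covariances. For uniformly random $S$, Chebyshev's inequality gives $\hat\Sigma_S-\hat\Sigma=O_P(N^{2/5}/\sqrt k)=o_P(1)$. After passing to a subsequence, there are two cases.

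If $\hat\Sigma$ stays bounded away from $I$, then the indicator in $H_S$ vanishes with probability tending to one. Since $\nu$ is bounded, $\bar H\to0$.

If $\hat\Sigma\to I$, we use the finite-population central limit theorem (Hájek, 1960). It states that if $k/N\to\rho\in(0,1)$, the population variance tends to $\sigma^2>0$, and the largest deviation from the population mean is $o(\sqrt N)$, then $\sqrt k$ times the error of the sample mean converges in law to $\mathcal N(0,(1-\rho)\sigma^2)$. Applied to each linear projection, it gives
$$\sqrt k(\bar Y_S-\bar Y)\Rightarrow\mathcal N(0,(1-\rho)I).$$
The translates of $\nu$ are uniformly bounded and equicontinuous, so their expectations converge uniformly. Hence $\bar H\le\sup\nu*\varphi_{1-\rho}+o(1)\le1+o(1)$. This proves $C_N\to1$.

Under the laws in part (b), finite fifth moments imply that no record is clipped, with probability tending to one. They also give $\hat\Sigma_S-I=O_P(N^{-1/2})$. The ordinary central limit theorem now yields $\mathbb EH_S\to(\nu*\varphi)(\theta)$. ∎

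## E Proof of Theorem 4

**Lower Bound.** Fix $\varepsilon\in(0,1)$ and suppose $B\le(1-\varepsilon)B^*$. Put $D=\sqrt2\Delta$ and $\lambda=\sqrt A/(1+\sqrt A)$, so that $\lambda^2=A(1-\lambda)^2$.

Give each treatment its own block of $\lfloor M/A\rfloor$ metrics. Start with control means $0$. Give treatment $a$ mean $D$ on its own block and mean $2D$ elsewhere. To plant a *flaw* in block $a$, pick a uniform metric $J_a$ in that block, lower $\mu_{a,J_a}$ by $\lambda D$, and raise $\mu_{0,J_a}$ by $(1-\lambda)D$.

Let $\mathbb P$ be the law with independent flaws in all blocks. Let $\mathbb P_a$ be the same law with the flaw in block $a$ omitted. Under $\mathbb P$, every treatment has a zero effect on some metric. Under $\mathbb P_a$, treatment $a$ has $\min_i\theta_{a,i}\ge\Delta$. Thus
$$\mathbb P(\text{no launch})\ge1-\alpha,\qquad\mathbb P_a(\text{no launch})\le\beta .$$

Let $N_a$ be the number of pulls of arm $a$, and put $I_a=D^2(\lambda^2N_a+(1-\lambda)^2N_0)$. Then $\sum_{a\ge1}I_a\le D^2\lambda^2B$. So on every run, some treatment has $I_a\le u^2:=2(1-\varepsilon)\log M$.

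The observations of arms $a$ and $0$ on block $a$ can be generated as affine functions of successive increments of one Brownian motion. A pull of $a$ uses time $\lambda^2D^2$, and a pull of the control uses time $(1-\lambda)^2D^2$. The drift is $e_{J_a}$ under $\mathbb P$ and zero under $\mathbb P_a$. All other rewards can be generated independently of this motion, with the same law in both cases.

The event $E_a=\{\text{no launch},\ I_a\le u^2\}$ depends on the motion only up to time $u^2$, and the position at that time is sufficient for the drift. Apply Lemma 3, in dimension $\lfloor M/A\rfloor$, to the conditional probability of the complement of $E_a$ given this position. Letting $M\to\infty$ and then $\gamma\to\infty$ gives $\mathbb P(E_a)\le\beta+o(1)$. Summing over $a$ gives $1-\alpha\le A\beta+o(1)$, a contradiction.

**Upper Bound.** Fix $\varepsilon\in(0,1)$, and put $b=n/(1-\varepsilon)^2$ and $c=\varepsilon\Delta$. Pull each treatment $\lceil(1+A^{-1/2})b/2\rceil$ times and the control $\lceil(1+\sqrt A)b/2\rceil$ times. The budget is $B^*/(1-\varepsilon)^2+O(1)$.

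Let $X_a$ be the standardized difference for treatment $a$. Its covariance is at most $I/b$. The covariance $\Sigma$ of the stacked vector $(X_a)_a$ is positive definite and has operator norm at most $A/b$.

Put $\delta=\min\{\alpha,\beta\}/(4A)$, and choose $\gamma$ with $e^{-\gamma c^2/4}\le\delta$. Define
$$q(x)=\delta+(1-2\delta)\exp\Big(-\gamma\sum_i[c-x_i]_+^2\Big).$$
Given the data, let each treatment pass independently with probability $q(X_a)$. Launch the first one that passes.

If $\theta_{a,i}\le0$, then $X_{a,i}\le c/2$ with probability $1-o(1)$, and on that event $q(X_a)\le2\delta$. So the probability of a false launch is at most $2A\delta+o(1)\le\alpha$. If $\min_i\theta_{a,i}\ge\Delta$, then treatment $a$ fails to pass with probability at most $\delta+M\Phi(-\sqrt{2\log M})=\delta+o(1)\le\beta$. These bounds are uniform over instances, so the experiment is valid for large $M$.

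Treatment $a$ is launched with probability $e^{-V_a(X)}$, where
$$V_a(x)=-\log q(x_a)-\sum_{a'<a}\log(1-q(x_{a'})).$$
The map $y\mapsto ye^{-\gamma|y|^2}$ is bounded and Lipschitz, with constants independent of the dimension. The same therefore holds for $\nabla q$. Since $\delta\le q\le1-\delta$, the gradient $\nabla V_a$ is $\tau$-Lipschitz for some $\tau$ independent of $M$.

On launching $a$, report block $a$ of $X+\Sigma\nabla V_a(X)$. By Lemma 4, this report satisfies (3) with $1/n$ replaced by $1/b+\tau A^2/b^2$. That quantity is at most $1/n$ for large $M$. Letting $\varepsilon\to0$ slowly completes the proof. ∎
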